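# A short proof of a strong convergence criterion for two inertial subgradient extragradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Chen, Liou and Yin (2024) characterized the strong convergence of two inertial subgradient extragradient algorithms in a real Hilbert space. The algorithms solve a hierarchical variational inequality over the common solutions of a system of generalized equilibrium problems, a pseudomonotone variational inequality and several fixed-point problems. We give a short, elementary proof of their criterion under the same assumptions. These include the existence of a common solution, Lipschitz continuity of the pseudomonotone operator, weak sequential lower semicontinuity of its norm, and their conditions on the parameters. The proof needs neither Maingé's two-case argument nor estimates for the individual equilibrium steps. It also shows that one of the two conditions in the criterion is redundant: the iterates converge strongly to the solution if and only if $x_{n+1}-x_n\to0$.

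**Keywords:** subgradient extragradient algorithm; generalized equilibrium problem; asymptotically nonexpansive mapping; pseudomonotone variational inequality

**Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\operatorname{Fix}(T)$ is the set of fixed points of a mapping $T$.

The equilibrium problem for a bifunction $\Theta:C\times C\to\mathbf R$ asks for $x\in C$ such that $\Theta(x,y)\ge0$ for all $y\in C$. The usual hypotheses are that, for all $x,y,z\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\limsup_{\lambda\downarrow0}\Theta((1-\lambda)x+\lambda z,y)\le\Theta(x,y)$;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The following classical result is needed only to define the algorithms.

**Lemma 1.1** ([1, 7]). *If $\Theta$ satisfies (H1)–(H4), then for each $r>0$ and $x\in H$ there is exactly one $y\in C$, denoted by $T^\Theta_rx$, such that $\Theta(y,z)+\frac1r\langle z-y,y-x\rangle\ge0$ for all $z\in C$.*

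The choice $\Theta(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality with solution set
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Korpelevich's extragradient method [10] for this problem projects onto $C$ twice per step. Censor, Gibali and Reich [6] replaced the second projection by a projection onto a half-space.

Ceng and Yao [5] studied a system of two generalized equilibrium problems, with bifunctions $\Theta_1,\Theta_2$ and inverse strongly monotone operators $B_1,B_2$. They reduced it to the fixed-point problem for
$$G=T^{\Theta_1}_{\alpha_1}(I-\alpha_1B_1)\,T^{\Theta_2}_{\alpha_2}(I-\alpha_2B_2).\tag{1.1}$$
Cai, Shehu and Iyiola [2] used an implicit step for a mapping of this type. Ceng and Shang [4] applied an inertial subgradient extragradient method in the presence of nonexpansive mappings $S_1,\dots,S_N$ and an asymptotically nonexpansive mapping $S$.

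Ceng, Chen, Liou and Yin [3] combined these constructions. Given a contraction $f$ and a Lipschitz, strongly monotone operator $F$, they considered the set
$$\Delta=\operatorname{Fix}(S)\cap\bigcap_{r=1}^N\operatorname{Fix}(S_r)\cap\operatorname{Fix}(G)\cap\mathrm{VI}(C,A)\tag{1.2}$$
and the hierarchical variational inequality
$$u^\dagger\in\Delta,\qquad\langle(\alpha F-f)u^\dagger,p-u^\dagger\rangle\ge0\quad\forall p\in\Delta.\tag{1.3}$$
Their assumptions, listed in full in Section 3, require in particular that $\Delta\neq\emptyset$, that $A$ be Lipschitz and pseudomonotone on $H$, and that $\|A(\cdot)\|$ be weakly sequentially lower semicontinuous. Their main result [3, Theorem 3.1] states that the iterates of Algorithm 3.1 below satisfy
$$x_n\to u^\dagger\iff S^{n+1}x_n-S^nx_n\to0\ \text{ and }\ x_{n+1}-x_n\to0.\tag{1.4}$$
They obtain the same criterion for Algorithm 3.2. Their proof follows the two equilibrium steps separately and then divides into two cases by means of Maingé's lemma [12].

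The purpose of this paper is to prove (1.4) more simply, under the same assumptions, and to remove the condition on $S^{n+1}x_n-S^nx_n$. The idea is as follows. Up to a vanishing error, no stage of an iteration increases the distance to $u^\dagger$. If $x_{n+1}-x_n\to0$, a whole iteration leaves this distance almost unchanged, so no stage can decrease it appreciably either. All the residuals therefore tend to zero along the whole sequence, and no case distinction is needed.

The overall plan (boundedness, weak cluster points, a scalar recursion) is the standard one for Halpern-type and hybrid steepest descent methods [17–19]; see [13] for a cyclic viscosity version. The auxiliary facts in Section 2 are known. We credit and prove each of them, so that only Lemma 1.1 and textbook Hilbert space theory are taken for granted.

## 2. Preliminaries

A mapping $T:H\to H$ is called, with the conditions holding for all $v,w\in H$:

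- *asymptotically nonexpansive* if $\|T^mv-T^mw\|\le(1+\varpi_m)\|v-w\|$ for all $m\ge1$, where $0\le\varpi_m\to0$, and *nonexpansive* if one can take $\varpi_m=0$;
- *pseudomonotone* if $\langle Tv,w-v\rangle\ge0$ implies $\langle Tw,w-v\rangle\ge0$;
- *$\eta$-strongly monotone* if $\langle Tv-Tw,v-w\rangle\ge\eta\|v-w\|^2$, where $\eta>0$;
- *$\beta$-inverse strongly monotone* if $\langle Tv-Tw,v-w\rangle\ge\beta\|Tv-Tw\|^2$, where $\beta>0$.

The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and
$$y=P_Kx\iff y\in K\ \text{ and }\ \langle x-y,w-y\rangle\le0\quad\forall w\in K.\tag{2.1}$$

We write $v_n\sim w_n$ if $\|v_n-w_n\|\to0$. This is an equivalence relation. It implies $T_nv_n\sim T_nw_n$ whenever the mappings $T_n$ have a common Lipschitz constant.

The first lemma is a form of a lemma of Xu [18].

**Lemma 2.1.** *Let $s_n\ge0$, $\omega_n\in[0,1]$ and $\sum\omega_n=\infty$. If $s_{n+1}\le(1-\omega_n)s_n+\omega_n\lambda_n$ for all large $n$, then $\limsup s_n\le\limsup\lambda_n$.*

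*Proof.* If $M>\limsup\lambda_n$, then $(s_{n+1}-M)^+\le e^{-\omega_n}(s_n-M)^+$ for all large $n$. Hence $(s_n-M)^+\to0$. ∎

The next lemma is the Hilbert space case of results in [9, 11]. The argument goes back to Opial [14].

**Lemma 2.2.** *Let $T:H\to H$ be asymptotically nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex. If $w_n\rightharpoonup z$ and $w_n\sim Tw_n$, then $Tz=z$.*

*Proof.* Put $k_m=1+\varpi_m$. For all $w,z\in H$,
$$
\begin{aligned}
\|z-T^mz\|^2+2\langle w-z,z-T^mz\rangle&=\|w-T^mz\|^2-\|w-z\|^2\\
&\le\big(k_m\|w-z\|+\|w-T^mw\|\big)^2-\|w-z\|^2.
\end{aligned}\tag{2.2}
$$
If $w_n\rightharpoonup z$ and $w_n\sim Tw_n$, then $w_n\sim T^mw_n$ for each fixed $m$; take $w=w_n$ and let $n\to\infty$. If instead $z$ is a convex combination of two fixed points, take $w$ to be each of them and average (2.2) with the same weights.

In both situations the inner product disappears, leaving $\|z-T^mz\|^2\le(k_m^2-1)R$ with $R$ independent of $m$. Thus $T^mz\to z$, and $Tz=\lim T^{m+1}z=z$. Closedness follows from the continuity of $T$. ∎

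The following proof merges the Minty-type argument of [8] with the perturbation idea of Vuong [16], which is also used in [3].

**Lemma 2.3.** *Let $A:H\to H$ be Lipschitz and pseudomonotone, and suppose that*
$$w_n\rightharpoonup z\ \Longrightarrow\ \|Az\|\le\liminf\|Aw_n\|.\tag{2.3}$$
*Then $\mathrm{VI}(C,A)$ is closed and convex. If $y_n\in C$, $y_n\rightharpoonup z$ and $\liminf\langle Ay_n,w-y_n\rangle\ge0$ for every $w\in C$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* Let $z\in C\setminus\mathrm{VI}(C,A)$. Then $\langle Az,v-z\rangle<0$ for some $v\in C$, and in particular $Az\ne0$. By continuity, for small $s>0$ the point $w=z+s(v-z)\in C$ satisfies $\langle Aw,w-z\rangle<0$. The closed half-space $\{x:\langle Aw,w-x\rangle\ge0\}$ omits $z$, and it contains $\mathrm{VI}(C,A)$ by pseudomonotonicity. So $\mathrm{VI}(C,A)$ is the intersection of $C$ with a family of closed half-spaces.

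Now suppose that such a point $z$ is the weak limit of points $y_n\in C$. Then $\langle Aw,w-y_n\rangle$ has a negative limit. Since $A$ is Lipschitz and $\{y_n\}$ is bounded, replacing $w$ by $w+h$, with $\|h\|\le1$, changes this quantity by $O(\|h\|)$ uniformly in $n$. Hence there are $\epsilon>0$ and $n_0$ such that
$$\langle A(w+h),w+h-y_n\rangle<0\qquad(\|h\|\le\epsilon,\ n\ge n_0).$$
Pseudomonotonicity, in contrapositive form, gives $\langle Ay_n,w+h-y_n\rangle<0$. Maximizing over $h$ yields $\langle Ay_n,w-y_n\rangle\le-\epsilon\|Ay_n\|$. By (2.3),
$$\limsup\langle Ay_n,w-y_n\rangle\le-\epsilon\|Az\|<0.$$
Since $C$ is weakly closed, this proves the second assertion. ∎

The last lemma concerns implicit steps; compare [3, (3.4)].

**Lemma 2.4.** *Let $T:H\to H$ be nonexpansive, $Tu=u$, $q\in H$ and $\xi\in(0,1]$. The equation $p=\xi q+(1-\xi)Tp$ has a unique solution, and*
$$(1-\xi)(p-Tp)=\xi(q-p),\qquad\|p-u\|^2+\|q-p\|^2\le\|q-u\|^2.\tag{2.4}$$

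*Proof.* The contraction principle gives $p$, and the identity is a rearrangement of the equation. Since $\|Tp-u\|\le\|p-u\|$, we have $\langle p-Tp,p-u\rangle\ge0$. Hence $\langle q-p,p-u\rangle\ge0$, which is the stated inequality. ∎

## 3. Algorithms and convergence theorems

Throughout this section we make the assumptions of [3].

(A1) $S_1,\dots,S_N:H\to H$ are nonexpansive and are used cyclically, so that $S_{n+N}=S_n$. The mapping $S:H\to H$ is asymptotically nonexpansive with constants $\varpi_n$.

(A2) $A:H\to H$ is $L$-Lipschitz and pseudomonotone, and satisfies (2.3).

(A3) For $i=1,2$, $\Theta_i$ satisfies (H1)–(H4), $B_i:H\to H$ is $\beta_i$-inverse strongly monotone, and $0<\alpha_i<2\beta_i$. The mapping $G$ is given by (1.1).

(A4) $F:H\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, and $0<\alpha<2\eta/\kappa^2$. The mapping $f:H\to H$ is $\delta$-Lipschitz with $\delta<\tau:=1-\sqrt{1-\alpha(2\eta-\alpha\kappa^2)}$.

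(A5) The set $\Delta$ in (1.2) is nonempty.

The parameters $\gamma>0$, $\nu,\ell\in(0,1)$, $\varepsilon_n\in[0,1]$, $\xi_n\in(0,1]$ and $\rho_n,\sigma_n\in(0,1)$ satisfy:

(i) $\rho_n\to0$ and $\sum\rho_n=\infty$;

(ii) $\varpi_n/\rho_n\to0$ and $\sup_n\varepsilon_n/\rho_n<\infty$;

(iii) $0<\liminf\sigma_n\le\limsup\sigma_n<1$;

(iv) $\limsup\xi_n<1$.

We record three standard consequences (see [5, 19]).

First, $G$ is nonexpansive, because each of its factors is. For $I-\alpha_iB_i$ this follows by expanding the square. For $y=T_r^\Theta x$ and $y'=T_r^\Theta x'$, adding the two defining inequalities and using (H2) gives $\|y-y'\|^2\le\langle y-y',x-x'\rangle$.

Second, expanding the square shows that $I-\alpha F$ is $(1-\tau)$-Lipschitz. Averaging it with $I$ shows that
$$I-\rho_n\alpha F\ \text{ is }(1-\rho_n\tau)\text{-Lipschitz}.\tag{3.1}$$

Third, $\Delta$ is closed and convex by Lemmas 2.2 and 2.3, and $P_\Delta(I-\alpha F+f)$ is a contraction with constant $1-\tau+\delta$. By (2.1), its fixed point is the unique solution $u^\dagger$ of (1.3).

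**Algorithm 3.1** ([3]). Choose $x_0,x_1\in H$. For $n\ge1$, proceed as follows.

**Step 1.** Put $q_n=S^nx_n+\varepsilon_n(S^nx_n-S^nx_{n-1})$ and solve $p_n=\xi_nq_n+(1-\xi_n)Gp_n$.

**Step 2.** Let $\zeta_n$ be the largest number in $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $y_n=P_C(p_n-\zeta_nAp_n)$ satisfies
$$\zeta_n\|Ap_n-Ay_n\|\le\nu\|p_n-y_n\|.\tag{3.2}$$

**Step 3.** With $C_n=\{w\in H:\langle p_n-\zeta_nAp_n-y_n,w-y_n\rangle\le0\}$, put
$$z_n=P_{C_n}(p_n-\zeta_nAy_n),\qquad t_n=\sigma_nx_n+(1-\sigma_n)z_n.$$

**Step 4.** Put $x_{n+1}=\rho_nf(x_n)+(I-\rho_n\alpha F)S_nt_n$.

In [3], the equation for $p_n$ is written as three equations, by naming the two stages of $Gp_n$. It has a unique solution by Lemma 2.4. Every trial step at most $\nu/L$ passes the test (3.2), so $\zeta_n$ exists and $\zeta_n\ge\min\{\gamma,\nu\ell/L\}$. Also, $C\subset C_n$ by (2.1).

From now on, write $u=u^\dagger$ and
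$$a_n=\|x_n-u\|,\qquad d_n=(1+\varpi_n)\varepsilon_n\|x_n-x_{n-1}\|,\qquad r_n=(1+\varpi_n)a_n+d_n,$$
$$D_n=\|q_n-p_n\|^2+(1-\nu)\big(\|p_n-y_n\|^2+\|y_n-z_n\|^2\big).$$
The next lemma combines (2.4) with the subgradient extragradient estimate of [6].

**Lemma 3.1.** *For all $n\ge1$, $\ \|z_n-u\|^2+D_n\le r_n^2$.*

*Proof.* We have $\|q_n-S^nx_n\|\le d_n$, so $\|q_n-u\|\le r_n$. By (2.4),
$$\|p_n-u\|^2+\|q_n-p_n\|^2\le r_n^2.\tag{3.3}$$
Omitting the index $n$, we have
$$\langle p-\zeta Ay-z,u-z\rangle\le0,\qquad\langle p-\zeta Ap-y,z-y\rangle\le0,\qquad\zeta\langle Ay,u-y\rangle\le0.$$
These follow, in order, from (2.1) with $u\in C_n$, from $z\in C_n$, and from pseudomonotonicity with $u\in\mathrm{VI}(C,A)$. Adding them and using (3.2) gives
$$2\langle p-z,u-z\rangle+2\langle p-y,z-y\rangle\le2\zeta\langle Ap-Ay,z-y\rangle\le\nu\big(\|p-y\|^2+\|y-z\|^2\big).$$
The left side equals $\|z-u\|^2-\|p-u\|^2+\|p-y\|^2+\|y-z\|^2$. Adding (3.3) completes the proof. ∎

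**Lemma 3.2.** *Suppose that*
$$x_n\sim x_{n+1}\sim S^nx_n\sim S_nx_n\sim q_n\sim p_n\sim y_n.\tag{3.4}$$
*Then the limit of every weakly convergent subsequence of $\{x_n\}$ lies in $\Delta$.*

*Proof.* Let $x_{n_k}\rightharpoonup\bar x$. By (2.4) and (iv), $p_n\sim Gp_n$. The mappings $G$, $S_n$ and $S^n$ have a common Lipschitz constant. Therefore, for each fixed $j\ge1$,
$$
\begin{aligned}
x_n&\sim p_n\sim Gp_n\sim Gx_n,\\
x_n&\sim x_{n+j}\sim S_{n+j}x_{n+j}\sim S_{n+j}x_n,\\
x_n&\sim x_{n+1}\sim S^{n+1}x_{n+1}\sim S^{n+1}x_n=S(S^nx_n)\sim Sx_n.
\end{aligned}
$$
The last line is a device of Schu [15]. For every $n$, the list $S_{n+1},\dots,S_{n+N}$ contains each $S_r$, so the second line gives $x_n\sim S_rx_n$ for $r=1,\dots,N$. By Lemma 2.2, $\bar x$ is fixed by $G$, $S_1,\dots,S_N$ and $S$.

For $w\in C$, (2.1) and (3.2) give
$$\zeta_n\langle Ay_n,w-y_n\rangle\ge\langle p_n-y_n-\zeta_n(Ap_n-Ay_n),w-y_n\rangle\ge-(1+\nu)\|p_n-y_n\|\,\|w-y_n\|.$$
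Since $y_{n_k}\rightharpoonup\bar x$, $p_n\sim y_n$ and $\inf\zeta_n>0$, Lemma 2.3 applies to $\{y_{n_k}\}$. Hence $\bar x\in\mathrm{VI}(C,A)$. ∎

**Theorem 3.1.** *Assume (A1)–(A5) and (i)–(iv), and let $\{x_n\}$ be generated by Algorithm 3.1. The following are equivalent:*

(a) *$x_n\to u^\dagger$, the unique solution of (1.3);*

(b) *$S^{n+1}x_n-S^nx_n\to0$ and $x_{n+1}-x_n\to0$;*

(c) *$x_{n+1}-x_n\to0$.*

*Proof.* Since $\|S^{n+1}x_n-S^nx_n\|\le(2+\varpi_n+\varpi_{n+1})a_n$, (a) implies (b). Clearly (b) implies (c). Assume (c). By (ii), $d_n=o(\rho_n)$.

**Step 1. Boundedness.** We have
$$\|t_n-u\|^2=\sigma_na_n^2+(1-\sigma_n)\|z_n-u\|^2-\sigma_n(1-\sigma_n)\|x_n-z_n\|^2.$$
Lemma 3.1 and $a_n\le r_n$ therefore give
$$\|t_n-u\|^2+(1-\sigma_n)\big(D_n+\sigma_n\|x_n-z_n\|^2\big)\le r_n^2.\tag{3.5}$$
In particular, $\|S_nt_n-u\|\le\|t_n-u\|\le r_n$. Put $b=f(u)-\alpha Fu$ and $c=(\tau-\delta)/2$. Then
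$$x_{n+1}-u-\rho_nb=\rho_n\big(f(x_n)-f(u)\big)+(I-\rho_n\alpha F)S_nt_n-(I-\rho_n\alpha F)u.$$
For large $n$ we have $\varpi_n\le c\rho_n$, so (3.1) yields
$$\|x_{n+1}-u-\rho_nb\|\le\rho_n\delta a_n+(1-\rho_n\tau)r_n\le(1-c\rho_n)a_n+d_n.\tag{3.6}$$
Thus $a_{n+1}\le(1-c\rho_n)a_n+\rho_n\|b\|+o(\rho_n)$. By Lemma 2.1, $\{a_n\}$ is bounded. Hence so are $\{x_n\}$, $\{r_n\}$ and $\{S_nt_n\}$.

**Step 2. The residuals vanish.** Since $x_{n+1}-S_nt_n=\rho_n(f(x_n)-\alpha FS_nt_n)\to0$, condition (c) gives $x_n\sim S_nt_n$. Consequently,
$$a_n-o(1)\le\|S_nt_n-u\|\le\|t_n-u\|\le r_n=a_n+o(1).\tag{3.7}$$
It follows that $r_n^2-\|t_n-u\|^2\to0$. By (3.5) and (iii), $D_n\to0$ and $x_n\sim z_n$. Together with $\|q_n-S^nx_n\|\le d_n\to0$, this gives
$$S^nx_n\sim q_n\sim p_n\sim y_n\sim z_n\sim x_n\sim t_n,\qquad x_n\sim S_nt_n\sim S_nx_n.\tag{3.8}$$
So (3.4) holds.

**Step 3. Convergence.** Choose a weakly convergent subsequence of $\{x_n\}$ along which $\langle b,x_n-u\rangle$ tends to its upper limit. The weak limit $\bar x$ lies in $\Delta$ by Lemma 3.2, so (1.3) gives
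$$\limsup\langle b,x_n-u\rangle=\langle b,\bar x-u\rangle\le0.$$
Using $\|v\|^2\le\|v-w\|^2+2\langle w,v\rangle$, (3.6) and the boundedness of $\{a_n\}$, we obtain
$$
\begin{aligned}
a_{n+1}^2&\le\|x_{n+1}-u-\rho_nb\|^2+2\rho_n\langle b,x_{n+1}-u\rangle\\
&\le(1-c\rho_n)a_n^2+2\rho_n\langle b,x_{n+1}-u\rangle+o(\rho_n).
\end{aligned}
$$
Lemma 2.1 now gives $a_n\to0$. ∎

The same argument covers the variant of [3] in which no powers of $S$ are taken.

**Corollary 3.1.** *Assume (A1)–(A5) and (i)–(iv), with $S:H\to H$ nonexpansive and $\varpi_n=0$. Replace $S^n$ by $S$ in Algorithm 3.1. Then $x_n\to u^\dagger$ if and only if $x_{n+1}-x_n\to0$.*

*Proof.* Necessity is clear. For sufficiency, replace $S^n$ by $S$ in the proofs above. The relation $x_n\sim Sx_n$ needed in Lemma 3.2 is then part of (3.4). ∎

The second algorithm of [3] has one more implicit step.

**Algorithm 3.2** ([3]). Proceed as in Algorithm 3.1, but in Step 3 define $t_n$ as the solution of
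$$t_n=\sigma_nz_n+(1-\sigma_n)S_nt_n.$$

**Theorem 3.2.** *Assume (A1)–(A5) and (i)–(iv), and let $\{x_n\}$ be generated by Algorithm 3.2. Then conditions (a), (b) and (c) of Theorem 3.1 are equivalent.*

*Proof.* Again only (c) ⇒ (a) needs an argument. Lemmas 3.1 and 3.2 do not involve the definition of $t_n$, so they remain valid. By Lemmas 2.4 and 3.1, we may replace (3.5) by
$$\|t_n-u\|^2+\|z_n-t_n\|^2+D_n\le r_n^2.$$
The rest of Step 1, the relation $x_n\sim S_nt_n$, and (3.7) follow as before. Hence $D_n\to0$ and $z_n\sim t_n$. The identity in (2.4) and (iii) give $t_n\sim S_nt_n\sim x_n$. Thus (3.8) holds, and Step 3 is unchanged. ∎

**Remark 3.1.** The equivalences (a) ⇔ (b) are Theorems 3.1 and 3.2 of [3]. The present proof differs from the one given there in the following ways.

1. The squeeze (3.7) works along the whole sequence. It replaces Maingé's lemma and both of the resulting cases.
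2. The relation $p_n\sim Gp_n$ is read off from the equation defining $p_n$. This removes all estimates for $B_1$, $B_2$ and the intermediate points of $Gp_n$. Indeed, the proofs work for any nonexpansive $G:H\to H$.
3. The single estimate (3.6) gives both boundedness and convergence. It absorbs the inertial term and the constants $\varpi_n$ once and for all.
4. Lemma 2.3 uses one fixed ball. It needs no auxiliary null sequence, no further choice of indices, and no separate appeal to Minty's lemma.
5. The condition $S^{n+1}x_n-S^nx_n\to0$ is never used in proving convergence, which yields the additional equivalence with (c).

## 4. Example

For Algorithm 3.1, the remaining condition (c) does not follow from the standing assumptions.

Let $H=C=\mathbf R^2$, identified with the complex plane. Take
$$A=B_1=B_2=0,\qquad\Theta_1=\Theta_2=0,\qquad S=F=I,\qquad\alpha=1,\qquad f\equiv1.$$
Let $N=2$, $S_1x=ix$ and $S_2x=-ix$. Choose $\varepsilon_n=\varpi_n=0$, $\xi_n=\sigma_n=\frac12$ and $\rho_n=\frac1{n+1}$, and give the other constants any admissible values. Then $G=I$, $\tau=1$, $\delta=0$ and $\Delta=\{0\}$, and (A1)–(A5) and (i)–(iv) hold.

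Here $q_n=p_n=y_n=z_n=t_n=x_n$, so $w_n=nx_n$ satisfies $w_{n+1}=1+S_nw_n$. Starting from $x_0=x_1=0$, induction gives
$$w_{2k+1}=k(1-i),\qquad w_{2k+2}=1+k(1+i)\qquad(k\ge0).$$
Thus $x_{2k+1}\to(1-i)/2$ and $x_{2k+2}\to(1+i)/2$. The sequence diverges and (c) fails, although $S^{n+1}x_n-S^nx_n=0$ for all $n$.

## 5. Conclusions

Under (A1)–(A5) and (i)–(iv), each of the two algorithms of [3] converges strongly to the solution of (1.3) exactly when $x_{n+1}-x_n\to0$. The proof rests on the distance estimate (3.5), the recursion (3.6) and the squeeze (3.7). The example shows that the condition $x_{n+1}-x_n\to0$ cannot be omitted for Algorithm 3.1. We have not addressed the question of which additional assumptions guarantee it.

## Use of AI tools declaration

This article was written by an AI language model.

## References

1. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
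2. G. Cai, Y. Shehu, O. S. Iyiola, Strong convergence results for variational inequalities and fixed point problems using modified viscosity implicit rules, *Numer. Algor.*, **77** (2018), 535–558.
3. L.-C. Ceng, S.-H. Chen, Y.-C. Liou, T.-C. Yin, Modified inertial subgradient extragradient algorithms for generalized equilibria systems with constraints of variational inequalities and fixed points, *AIMS Math.*, **9** (2024), 13819–13842.
4. L.-C. Ceng, M. Shang, Hybrid inertial subgradient extragradient methods for variational inequalities and fixed point problems involving asymptotically nonexpansive mappings, *Optimization*, **70** (2021), 715–740.
5. L.-C. Ceng, J.-C. Yao, A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem, *Nonlinear Anal.*, **72** (2010), 1922–1937.
6. Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, *J. Optim. Theory Appl.*, **148** (2011), 318–335.
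7. P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), 117–136.
8. R. W. Cottle, J.-C. Yao, Pseudomonotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.*, **75** (1992), 281–295.
9. K. Goebel, W. A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, *Proc. Amer. Math. Soc.*, **35** (1972), 171–174.
10. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
11. T.-C. Lim, H.-K. Xu, Fixed point theorems for asymptotically nonexpansive mappings, *Nonlinear Anal.*, **22** (1994), 1345–1355.
12. P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
13. F. Mukhamedov, M. Saburov, A solution of variational inequality problem for a finite family of nonexpansive mappings in Hilbert spaces, arXiv:1005.4318, 2010.
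14. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
15. J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, *J. Math. Anal. Appl.*, **158** (1991), 407–413.
16. P. T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, *J. Optim. Theory Appl.*, **176** (2018), 399–409.
17. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486–491.
18. H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.
19. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: *Inherently parallel algorithms in feasibility and optimization and their applications*, Amsterdam: North-Holland, 2001, 473–504.
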